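# On the smallest forward Lipschitz constant of a normalizing flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the normalizing direction of a flow on $\mathbb R^d$ is $L_1$-Lipschitz, the model density never exceeds $(L_1/\sqrt{2\pi})^d$. Verine et al. turned this into a lower bound on the Total Variation (TV) error, which they regarded as loose. We prove a converse. Every density bounded by $\Lambda^d$ and supported in a ball of radius $R$ is fitted within TV error $\varepsilon$ by a flow with
$$L_1\le \varepsilon^{-C}\,\Lambda\,[\log(e+\Lambda R)]^{4/d},$$
where $C$ is universal. No smoothness is assumed, and the last factor is bounded unless $\Lambda R$ is more than doubly exponential in $d$. Dense subsets therefore determine the required forward constant up to a dimension-free factor. In particular, every isotropic log-concave distribution is fitted by an $\varepsilon^{-C}$-Lipschitz flow.

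## 1 Introduction

An $L$-Lipschitz map $F$ of $\mathbb R^d$ cannot expand volume much:
$$\operatorname{vol}F(E)\le L^d\operatorname{vol}E .$$

Lipschitz constraints are imposed on normalizing flows for numerical stability (Behrmann et al., 2021), and they cost expressivity. Most known obstructions concern the generative direction $F^{-1}$ (Cornish et al., 2020; Tanielian et al., 2020; Salmona et al., 2022). Verine et al. (2022) also studied the constant $L_1$ of the normalizing direction $F$. They gave one lower bound on the TV error from dense subsets of any shape, and a second, intended as a refinement, from dense balls.

We ask whether anything besides dense subsets obstructs a flow with a given $L_1$. One would expect so. Volume only sees the product of the singular values of the Jacobian, while $L_1$ bounds the largest one. For instance, the slab $[0,1]^{d-1}\times[0,2^{-d}]$ passes the volume test with a constant $L_1$, yet normalizing it coordinate by coordinate costs at least $2^d$. The target may also be rough at every scale, and an invertible map cannot average roughness away.

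We show that there is essentially no other obstruction (Theorem 2). The result applies to every density and is linear in the quantity given by the lower bound. It has three limitations. The flows are general bi-Lipschitz maps rather than a fixed architecture, the constant of $F^{-1}$ is finite but not controlled, and a factor $[\log(e+\Lambda R)]^{4/d}$ remains.

**Outline of the paper.** Section 2 recalls the setting and the lower bound. Section 3 states the converse, describes the construction and compares it with earlier work. Section 4 gives examples and Section 5 concludes. All proofs are in the Appendix.

## 2 Background

### 2.1 Bi-Lipschitz normalizing flows

A *flow* is a bijection $F$ of $\mathbb R^d$ such that $F$ and $F^{-1}$ are Lipschitz for the Euclidean norm. Let $Q$ be the standard Gaussian and $P^*$ a target with density $p^*$. The model is $\widehat P(E)=Q(F(E))$, and its error is
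$$\mathcal D_{\rm TV}(P^*,\widehat P)=\sup_E|P^*(E)-\widehat P(E)|=\mathcal D_{\rm TV}(F_\#P^*,Q).$$

### 2.2 Assessing the expressivity

Define the *excess mass* of the target at level $\Lambda$ by
$$\mathrm{Ex}(\Lambda)=\sup_E\big(P^*(E)-\Lambda^d\operatorname{vol}E\big)=\int(p^*-\Lambda^d)_+ .$$

**Theorem 1 (Dense subset bound; Verine et al., 2022, Section 3.1).** *Every $L_1$-Lipschitz flow satisfies $\mathcal D_{\rm TV}(P^*,\widehat P)\ge \mathrm{Ex}(L_1/\sqrt{2\pi})$.*

### 2.3 Notation and one tool

The letter $C$ denotes a universal constant, and $B$ denotes a quantity $\varepsilon^{-C}$. Both may change from line to line. We write $\mu\approx\nu$ when $\mathcal D_{\rm TV}(\mu,\nu)\le C\varepsilon$. The uniform law on $[0,1]^k$ is $\mathcal U_k$, and $\Phi$ is the normal distribution function. The symbol $\Delta$ denotes the difference of a quantity between two arbitrary inputs.

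We use Caffarelli's contraction theorem (Caffarelli, 2000; see Chewi and Pooladian, 2022, Theorem 1). If $e^{-V}$ and $e^{-W}$ are smooth probability densities with $\nabla^2V\preceq\beta I$ and $\nabla^2W\succeq\alpha I\succ0$, then the Brenier map from the first to the second is $\sqrt{\beta/\alpha}$-Lipschitz.

## 3 Upper bounds on the TV distance

### 3.1 A converse to the dense subset bound

**Theorem 2 (Lipschitz mappings capture every target without dense subsets).** *There is a universal constant $C$ with the following property. For every $d\ge1$, every density $p^*$ on $\mathbb R^d$, all $\Lambda,R>0$ and every $\varepsilon\in(0,1/2]$, some flow $F$ satisfies*
$$\operatorname{Lip}F\le\varepsilon^{-C}\Lambda\,[\log(e+\Lambda R)]^{4/d},\qquad 
\mathcal D_{\rm TV}(P^*,\widehat P)\le \mathrm{Ex}(\Lambda)+P^*(|x|>R)+\varepsilon .$$

Suppose the target is supported in a ball of radius $R$ with $\log(e+L_1R)\le2^d$. After enlarging $C$, Theorems 1 and 2 give
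$$\mathrm{Ex}\big(L_1/\sqrt{2\pi}\big)\ \le\ \inf_{\operatorname{Lip}F\le L_1}\mathcal D_{\rm TV}(P^*,\widehat P)\ \le\ \mathrm{Ex}\big(\varepsilon^{C}L_1\big)+\varepsilon .$$

### 3.2 A construction based on folding and stacking

Let $d=n+1\ge2$, write points as $(x,s)\in\mathbb R^n\times\mathbb R$, and let $\varepsilon$ be below a small universal constant.

The basic move folds each coordinate of $x$ like an accordion, and restores invertibility by stacking the sheets along the last coordinate. Folding each coordinate $N$ times costs a factor $N$ and creates $N^n$ sheets, so it shrinks the dependence on $s$ by $N^{-n}$. A loss $K$ confined to the last coordinate can thus be repaid later at a price of about $K^{1/n}$.

The first stage removes the roughness of the target and charges the cost to the last coordinate.

**Proposition 3 (From a bounded density to a regular one).** *Let $P$ have a density $p\le1$ supported in $\{|y|\le R\}\subset\mathbb R^d$. There is a flow $(g,\psi):\mathbb R^d\to\mathbb R^n\times\mathbb R$ with*
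$$\operatorname{Lip}g\le B,\qquad \operatorname{Lip}\psi\le B^d\log^2(e+R),\qquad (g,\psi)_\#P\approx\mu\otimes\mathcal U_1 .$$
*Here $\mu$ is a law on $[0,1]^n$ whose density is at most $B^n$ and is $B^n$-Lipschitz on the cube.*

The law $\mu$ may still be exponentially far from uniform. The second stage adds a random residual block, adapted to $\mu$, and folds again.

**Proposition 4 (From a regular density to the cube).** *For $\mu$ as above and every $\eta>0$, there is a flow $(g,\psi)$ with*
$$|\Delta g|\le B|\Delta x|+\eta|\Delta s|,\qquad \operatorname{Lip}\psi\le B^n,\qquad (g,\psi)_\#(\mu\otimes\mathcal U_1)\approx\mathcal U_d .$$

The third stage creates the Gaussian tails and repays the loss.

**Proposition 5 (From the cube to the Gaussian).** *For every even integer $N\ge B$, there is a flow $F$ with*
$$|\Delta F|\le BN|\Delta x|+(B/N)^n|\Delta s|,\qquad F_\#\mathcal U_d\approx Q .$$

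Theorem 2 follows by composing the three flows (Appendix A.6).

### 3.3 Comparison to related work

Iske and Schönlieb (2026) prove that bi-Lipschitz flows are dense in TV, with Lipschitz constants that depend on the target and the accuracy. Theorem 2 identifies the dependence of the forward constant on the target.

The dimension-free maps onto the Gaussian that we know of require regularity, typically $\nabla^2(-\log p^*)\preceq\beta I$ (Caffarelli, 2000; Mikulincer and Shenfeld, 2022, Theorem 3). Smoothing the target first loses the independence of the dimension. The cube stays $\varepsilon$-close in TV only under Gaussian noise of standard deviation $O(\varepsilon/d)$, so this route gives a constant of order $d/\varepsilon$. For the slab of Section 1 it gives an exponential constant. Theorem 2 gives $\varepsilon^{-C}$ in both cases.

In geometric measure theory, Gáspár (2026, Theorem 1.12) shows that every set of unit volume has a 1-Lipschitz surjection onto a cube whose side depends only on $d$. That statement requires neither injectivity nor a prescribed image measure. It is, however, exactly onto and free of $R$, so the two results are complementary. Prescribing a Jacobian exactly by a bi-Lipschitz map is impossible in general (Burago and Kleiner, 1998; McMullen, 1998).

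Several ingredients of the proof come from elsewhere. Snake-shaped maps between rectangles are classical, and stacking is a continuous form of arithmetic coding, composed as in Duda (2009). Proposition 3 combines Lipschitz truncation (Acerbi and Fusco, 1984) with the Fourier estimate behind velocity averaging (Golse et al., 1988). The second moment arguments follow the leftover hash lemma (Impagliazzo et al., 1989). The link between contractions and convex order used in Lemma 10 is in the spirit of Fathi et al. (2020).

## 4 Examples

For $\varepsilon\le1/2$, let $L_\varepsilon(P^*)$ be the infimum of $\operatorname{Lip}F$ over flows with TV error at most $\varepsilon$.

**Corollary 6 (Forward constants for three families).**

1. *If $P^*$ is uniform on any measurable subset of $[0,1]^d$ of volume $v>0$, then*
$$C^{-1}v^{-1/d}\le L_\varepsilon\le \varepsilon^{-C}v^{-1/d}[\log(e/v)]^{4/d}.$$
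2. *If $P^*=\mathcal N(0,\Sigma)$ and $\Sigma$ has condition number at most $\exp(2^d)$, then*
$$C^{-1}(\det\Sigma)^{-1/2d}\le L_\varepsilon\le\varepsilon^{-C}(\det\Sigma)^{-1/2d}.$$
3. *If $P^*$ is log-concave with identity covariance, then $L_\varepsilon\le\varepsilon^{-C}$.*

In item 2, linear whitening costs $\lambda_{\min}(\Sigma)^{-1/2}$, which can be exponentially larger.

Item 3 uses the slicing theorem of Klartag and Lehec (2025): a log-concave density with identity covariance is at most $C^d$. This input is unavoidable, since item 3 and Theorem 1 together give back the slicing theorem for convex bodies.

The dense ball bound of Verine et al., $\sup_{x_0,r}[P^*(|x-x_0|\le r)-Q(|z|\le L_1r)]$, has no such converse. By item 1, it is at most $\varepsilon$ for $\mathcal U_d$ at some $L_1=\varepsilon^{-C}$. Let $P^*$ be uniform on $[0,1]^d\cap M^{-1}(\mathbb Z+[0,\delta])^d$. As $M\to\infty$, its ball probabilities converge uniformly to those of $\mathcal U_d$, so its ball bound falls below $2\varepsilon$. Its true error is at least $1-(\delta L_1)^d$, which is close to 1 for small $\delta$.

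## 5 Conclusion

The forward Lipschitz constant that a flow needs is set by the $d$-th root of the typical density of the target. Roughness, anisotropy and topology change it only by the factor in Theorem 2. We have not optimized the power of $\varepsilon$, and we do not know whether the logarithmic factor can be removed in fixed dimension. Since folding distorts the inverse, it is also natural to ask how large $\operatorname{Lip}F^{-1}$ must be when $\operatorname{Lip}F$ is nearly optimal.

## References

- E. Acerbi, N. Fusco. Semicontinuity problems in the calculus of variations. *Arch. Rational Mech. Anal.*, 1984.
- J. Behrmann, P. Vicol, K.-C. Wang, R. Grosse, J.-H. Jacobsen. Understanding and mitigating exploding inverses in invertible neural networks. *AISTATS*, 2021.
- D. Burago, B. Kleiner. Separated nets in Euclidean space and Jacobians of biLipschitz maps. *GAFA*, 1998.
- L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.
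- S. Chewi, A.-A. Pooladian. An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. arXiv:2203.04954, 2022.
- R. Cornish, A. Caterini, G. Deligiannidis, A. Doucet. Relaxing bijectivity constraints with continuously indexed normalising flows. *ICML*, 2020.
- J. Duda. Asymmetric numeral systems. arXiv:0902.0271, 2009.
- M. Fathi, N. Gozlan, M. Prod'homme. A proof of the Caffarelli contraction theorem via entropic regularization. *Calc. Var. PDE*, 2020.
- A. Gáspár. Solution of Laczkovich's Lipschitz mapping problem. arXiv:2610.38834, 2026.
- D. Gilbarg, N. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 1983.
- F. Golse, P.-L. Lions, B. Perthame, R. Sentis. Regularity of the moments of the solution of a transport equation. *J. Funct. Anal.*, 1988.
- R. Impagliazzo, L. Levin, M. Luby. Pseudo-random generation from one-way functions. *STOC*, 1989.
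- M. Iske, C.-B. Schönlieb. Expressivity of bi-Lipschitz normalizing flows: a score-based diffusion perspective. arXiv:2605.06172, 2026.
- B. Klartag, J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *GAFA*, 2025.
- C. McMullen. Lipschitz maps and nets in Euclidean space. *GAFA*, 1998.
- D. Mikulincer, Y. Shenfeld. On the Lipschitz properties of transportation along heat flows. arXiv:2201.01382, 2022.
- A. Salmona, V. De Bortoli, J. Delon, A. Desolneux. Can push-forward generative models fit multimodal distributions? *NeurIPS*, 2022.
- U. Tanielian, T. Issenhuth, E. Dohmatob, J. Mary. Learning disconnected manifolds: a no GAN's land. *ICML*, 2020.
- A. Verine, B. Negrevergne, Y. Chevaleyre, F. Rossi. On the expressivity of bi-Lipschitz normalizing flows. *ACML*, 2022; arXiv:2107.07232.

## Appendix A. Proofs

A ball of radius $r\sqrt k$ in $\mathbb R^k$ has volume between $(2r)^k$ and $(Cr)^k$. Polynomials in $k$ are absorbed into $C^k$. The fold $\zeta(y)=\operatorname{dist}(y,2\mathbb Z)$ acts coordinatewise on vectors.

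### A.1 Stacking the sheets of a fold

Fix integers $k,N\ge1$, and let $[y]$ be the point of $[0,1]$ nearest to $y$. For $(x,s)\in\mathbb R^k\times\mathbb R$, put $x_{k+1}=s$, $c_i=\lfloor Nx_i\rfloor$ and $t_{k+1}=[s]$. For $i=k,\dots,1$, define
$$t_i=\begin{cases}[x_i]&\text{if }x_i\notin[0,1),\\ (c_i+t_{i+1})/N&\text{if }x_i\in[0,1)\text{ and }c_i\text{ is even},\\ (c_i+1-t_{i+1})/N&\text{if }x_i\in[0,1)\text{ and }c_i\text{ is odd}.\end{cases}$$
The function $t=t_1$ visits the $N^k$ cells $\{c=\text{const}\}$ of the cube in snake order.

Let $D\subset\mathbb R^m$ be a closed ball of volume $V\ge1$; we allow $m=0$, with $V=1$. On $\Omega=[0,1]^k\times D\times[0,1]$, the map
$$S(x,b,s)=(u,b,t)=(\zeta(Nx),\,b,\,t(x,s))$$
is affine on each cell. Up to null sets it is a volume-preserving bijection of $\Omega$, but it is discontinuous.

**Lemma 7 (Stacking).** *Let $P$ be a law with a density on $\Omega$. Let $\rho$ be the density of $S_\#P$, and put $f=\int_0^1\rho\,dt$. Let $K\ge1$, $M>0$ and $0<\alpha\le1$. Suppose $A:\Omega\to[-K,K]$ vanishes at $t=0$, is $K$-Lipschitz in $(u,b)$ and $M$-Lipschitz in $t$, and satisfies $\|\partial_tA-\rho\|_1\le\alpha$. Then for every $\eta>0$ there is a flow $(g,\psi)$ of $\mathbb R^{k+m}\times\mathbb R$ such that:*

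1. *$g-(\zeta(Nx),b)$ is $\eta$-Lipschitz;*
2. *$|\Delta\psi|\le \frac{CV}{\alpha}\big(kK(N|\Delta x|+|\Delta b|)+MN^{-k}|\Delta s|\big)$;*
3. *$\mathcal D_{\rm TV}((g,\psi)_\#P,\ f\otimes\mathcal U_1)\le6\alpha$.*

We will twice use the following *regular case*. Suppose $P=\mu\otimes\mathcal U_1$, and the density of $\mu$ is within $\alpha$ in $L^1$ of a $K$-Lipschitz function $w(x,b)$ with $|w|\le K$. Then $A=\int_0^t w\circ S^{-1}$ satisfies the hypotheses with $M=K$.

*Proof.* **Making $A$ monotone.** The running maximum $\bar A(\cdot,t)=\max_{t'\le t}A(\cdot,t')$ obeys the same bounds as $A$. It satisfies $0\le\partial_t\bar A\le(\partial_tA)_+$ and $\bar A(\cdot,1)\ge A(\cdot,1)$. Hence $\|(\partial_tA)_+-\partial_t\bar A\|_1\le\|(\partial_tA)_-\|_1$. Since $\rho\ge0$,
$$\|\partial_t\bar A-\rho\|_1\le\|(\partial_tA)_+-\rho\|_1+\|(\partial_tA)_-\|_1=\|\partial_tA-\rho\|_1\le\alpha .$$
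Put $\bar f=\bar A(\cdot,1)$ and $\Gamma=\bar A/(\bar f+\alpha/V)\in[0,1]$. Then $\|\bar f-f\|_1\le\alpha$, so $\|f\partial_t\Gamma-\partial_t\bar A\|_1\le2\alpha$ and
$$\|\rho-f\,\partial_t\Gamma\|_1\le3\alpha.\tag{1}$$
The function $\Gamma$ is nondecreasing and $(MV/\alpha)$-Lipschitz in $t$, and $(2KV/\alpha)$-Lipschitz in $(u,b)$. Extend it to all $b\in\mathbb R^m$ by projecting $b$ onto $D$.

**Definition of the flow.** Let $\tau=\alpha/(8kKV)$. Choose a $1/\tau$-Lipschitz cutoff $\chi:\mathbb R^k\to[0,1]$ equal to 1 on $[2\tau,1-2\tau]^k$ and to 0 outside $[\tau,1-\tau]^k$. It suffices to treat small $\eta<\tau$. Set
$$z_i=\zeta(Nx_i)-\eta x_{i+1},\qquad g=(z,b),\qquad \psi=(1-\eta)\,\chi(z)\,\Gamma(z,b,t)+\eta x_1 .$$
Item 1 is clear.

On the open set where $z\in(\eta,1-\eta)^k$, each $t_i$ is locally a Lipschitz function of $s$ alone. This follows by downward induction on $i$, and only points with $Nx_i\in\mathbb Z$ need attention. At such a point, $x_{i+1}=(\zeta(Nx_i)-z_i)/\eta$ is negative if $Nx_i$ is even, and exceeds 1 if $Nx_i$ is odd. So $t_{i+1}$ is locally 0 or 1 respectively, and the formulas on both sides give the same constant value of $t_i$.

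On this set we also have $|\partial_st|\le N^{-k}$. Off the support of $\chi(z)$ we have $\psi=\eta x_1$. Hence $\psi$ is Lipschitz, and item 2 holds for small $\eta$.

The map $(x,b,s)\mapsto(x_1,z,b)$ is a bi-Lipschitz bijection, as one sees by solving for $x_2,\dots,x_{k+1}$ in turn. Fix $z\in(\eta,1-\eta)^k$. Then $x_{i+1}$ increases with $x_i$ when $c_i$ is even, and decreases when $c_i$ is odd. By downward induction, $t_i$ is a continuous nondecreasing function of $x_i$. Thus $\psi-\eta x_1$ is nondecreasing in $x_1$ for every fixed $(z,b)$, and $(g,\psi)$ is a flow.

**The error.** Let $W\subset\Omega$ be the set where $\zeta(Nx)\in[3\tau,1-3\tau]^k$. Since $\bar f\le K$, we have $P(W^c)\le\alpha+6k\tau KV\le2\alpha$.

On $W$, the map $(x,b,s)\mapsto(z,b,t)$ is injective up to null sets, and is affine with determinant $\pm1$ on each cell. The density $\rho_\eta$ of the image of $P|_W$ therefore tends to $\rho1_{S(W)}$ in $L^1$ as $\eta\to0$. On $W$ we have $\chi(z)=1$ and $\psi\in[0,1]$, and $\partial_t\psi\ge(1-\eta)\partial_t\Gamma$ in the variables $(z,b,t)$. By change of variables, the distance in item 3 is at most
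$$2\alpha+\int\big(\rho_\eta-(1-\eta)f\,\partial_t\Gamma\big)_+ .$$
By (1), this is at most $6\alpha$ for small $\eta$. ∎

### A.2 Proof of Proposition 3

Norms of periodic functions are taken over one period.

**Lemma 8 (Lipschitz truncation).** *Let $\phi\in W^{1,2}_{\rm loc}(\mathbb R^d)$ be periodic under a lattice, and let $a>0$. Some periodic $a$-Lipschitz function $\tilde\phi$ satisfies $\|\nabla(\phi-\tilde\phi)\|_1\le C^d\|\nabla\phi\|_2^2/a$.*

*Proof.* Let $H^2$ be the centered maximal function of $|\nabla\phi|^2$. Apply the potential estimate of Gilbarg and Trudinger (1983, Lemma 7.16) in a ball of radius $|x-y|$ containing $x$ and $y$. Outside a null set it gives
$$|\phi(x)-\phi(y)|\le 2^{d+1}|x-y|\,(H(x)+H(y)).$$
So $\phi$ is $a$-Lipschitz on the periodic set $E=\{H\le2^{-d-2}a\}$, with that null set removed.

Vitali's covering lemma, applied in large boxes with bounded radii and followed by a limit, shows that $E^c$ has volume at most $C^d\|\nabla\phi\|_2^2/a^2$ per period. Take $\tilde\phi(x)=\inf_{y\in E}(\phi(y)+a|x-y|)$, or $0$ if $E$ is empty. The gradients agree almost everywhere on $E$, and Cauchy–Schwarz on $E^c$ concludes. ∎

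**Randomization.** Let $X\sim P$, $L_0=C/\varepsilon$ and $J=\lceil4L_0R\rceil+2$. Let $O$ be a Haar rotation, and let $\beta\in[L_0,2L_0]$ be independent of $O$ with density proportional to $\beta^{d-1}$. Put
$$Y=\beta OX+(J/2,\dots,J/2)\in[0,J]^d.$$
We will apply Lemma 7 to the law of $Y/J$, with $k=n$, $m=0$ and $N=2J$. Expectations below are over $(\beta,O)$.

**Straightening the snake.** For $\sigma\in\{0,1\}^n$, let $T_\sigma$ be the set of values of $t$ on the cells with $c\equiv\sigma\pmod2$. Reflect $y_i\mapsto J-y_i$ for each $i\le d$ such that $\sigma_1+\dots+\sigma_{i-1}$ is odd, and let $p_\sigma$ be the density of the reflected $Y$.

Fix $u$ and let $t$ run through $T_\sigma$. By the recursion defining $t$, the reflected point climbs the segments
$$\{v_\sigma(u)+j\}\times[0,J],\qquad j\in\{0,\dots,J-1\}^n,$$
in lexicographic order and at speed $2^nJ^d$. Here the $i$-th coordinate of $v_\sigma(u)$ is $u_i/2$ or $1-u_i/2$, according to $\sigma$.

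Consider the lattice
$$\mathcal L=\Big\{y\in\mathbb Z^d:\ \sum_{i=1}^d J^{d-i}y_i\equiv0 \pmod {J^d}\Big\}.$$
Both the box $[0,J)^d$ and the column $[0,1)^n\times[0,J^d)$ are fundamental domains. Modulo $\mathcal L$, the segments above join into the single segment $\{v_\sigma(u)\}\times[0,J^d]$. If $q_\sigma$ is the $\mathcal L$-periodization of $p_\sigma$, then for $t\in T_\sigma$,
$$\rho(u,t)=J^d\,q_\sigma\big(v_\sigma(u),\theta_\sigma(t)\big),\qquad \theta_\sigma(t)=2^nJ^d\,|T_\sigma\cap[0,t]|.\tag{2}$$

**Fourier estimates.** We have $q_\sigma(y)=J^{-d}\sum_\omega\hat p_\sigma(\omega)e^{2\pi\mathrm i\,\omega\cdot y}$, where $\omega$ ranges over
$$\mathcal L^*=\mathbb Z^d+\mathbb Z\,(J^{-1},\dots,J^{-d}).$$
Thus $\omega_d\in J^{-d}\mathbb Z$, and for each value of $\omega_d$ the other coordinates range over a translate of $\mathbb Z^n$.

For $r\ge\sqrt d$, such a translate has at most $(Cr/\sqrt d)^n$ points in a ball of radius $r$. Hence
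$$\#\{\omega\in\mathcal L^*:\ |\omega|\le r,\ 0<|\omega_d|\le2^{-i}r\}\le2^{-i}J^d(Cr/\sqrt d)^d.\tag{3}$$

The vector $\beta O^{\top}\omega$ is uniform on the shell $L_0|\omega|\le|\xi|\le2L_0|\omega|$. So for $r<|\omega|\le2r$,
$$\mathbb E|\hat p_\sigma(\omega)|^2\le\Big(\frac{\sqrt d}{L_0r}\Big)^d\int_{L_0r\le|\xi|\le4L_0r}|\hat p|^2.\tag{4}$$
As $r$ ranges over $\sqrt d,2\sqrt d,4\sqrt d,\dots$, these integrals sum to at most $2\|p\|_2^2\le2$.

Write $y=(y',y_d)$ and split
$$q_\sigma=J^{-d}h_\sigma(y')+q_\sigma^\flat+\sum_{i\ge0}q_{\sigma,i}.$$
The first term has the frequencies with $\omega_d=0$ and $|\omega|\le\sqrt d$. The second has the remaining frequencies with $\omega_d=0$. The term $q_{\sigma,i}$ has those with $2^{-i-1}|\omega|<|\omega_d|\le2^{-i}|\omega|$.

Since $|\hat p_\sigma|\le1$, both $|h_\sigma|$ and $\operatorname{Lip}h_\sigma$ are at most $C^d$. For the other terms, use the two lattice counts, with (4) when $|\omega|>\sqrt d$ and with $|\hat p_\sigma|\le1$ otherwise. Parseval's identity and $\|\cdot\|_1\le J^{d/2}\|\cdot\|_2$ give
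$$\mathbb E\|q_\sigma^\flat\|_1\le(C/L_0)^{d/2}\le\varepsilon2^{-d},\qquad \mathbb E\|q_{\sigma,i}\|_2^2\le C^d2^{-i}.$$
In particular, $\sum_{i\ge I}\mathbb E\|q_{\sigma,i}\|_1\le\varepsilon2^{-d}$ for $I=\lceil Cd\log(J/\varepsilon)\rceil$.

**A Lipschitz primitive.** Let $\phi_{\sigma,i}$ be obtained from $q_{\sigma,i}$ by integrating each Fourier mode in $y_d$. Then
$$\|(\nabla_{y'}\phi_{\sigma,i},\,2^i\partial_d\phi_{\sigma,i})\|_2\le C2^i\|q_{\sigma,i}\|_2.$$
Apply Lemma 8 to $\phi_{\sigma,i}(y',2^iy_d)$ and undo the stretching. We obtain an $a$-Lipschitz function $\tilde\phi_{\sigma,i}$ with
$$\mathbb E\|q_{\sigma,i}-\partial_d\tilde\phi_{\sigma,i}\|_1\le C^d\,2^i\,\mathbb E\|q_{\sigma,i}\|_2^2/a\le C^d/a.$$
Take $a=C^dI/\varepsilon$, so that these errors sum over $i<I$ to at most $\varepsilon2^{-d}$. Fix $(\beta,O)$ for which the three kinds of $L^1$ error, summed over $\sigma$, total at most $2\varepsilon$.

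On the column, the function
$$\phi_\sigma=J^{-d}y_d\,h_\sigma(y')+\sum_{i<I}\tilde\phi_{\sigma,i}$$
is $K_0$-Lipschitz, with $K_0=C^dI^2/\varepsilon\le B^d\log^2(e+R)$. Define
$$A(u,t)=2^{-n}\sum_\sigma\big[\phi_\sigma(v_\sigma(u),\theta_\sigma(t))-\phi_\sigma(v_\sigma(u),0)\big].$$
For $t\in T_\sigma$ we have $\partial_tA=J^d\partial_d\phi_\sigma$, and $(u,t)\mapsto(v_\sigma,\theta_\sigma)$ has Jacobian $\pm J^d$. So (2) gives $\|\partial_tA-\rho\|_1\le2\varepsilon$.

The function $A$ is $K_0$-Lipschitz in $u$ and $J^dK_0$-Lipschitz in $t$. Its average over $u$ is at most $1+2\varepsilon$ in absolute value, so $|A|\le2+\sqrt nK_0$.

**Conclusion.** Apply Lemma 7 and compose with $X\mapsto Y/J$. The powers of $J$ cancel, because $N/J=2$ and $J^dN^{-n}/J=2^{-n}$. This gives the two Lipschitz bounds.

Integrating (2) in $t$ removes all modes with $\omega_d\ne0$. Hence $f$ is within $2\varepsilon$ in $L^1$ of $2^{-n}\sum_\sigma h_\sigma\circ v_\sigma$. Take for the density of $\mu$ the normalized positive part of this function. ∎

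### A.3 Random polynomials

Let $1\le\ell,m\le2k$, and let $r\ge4$ be even. Define $G:\mathbb R^\ell\to\mathbb R^m$ by
$$G_i(\xi)=\sum_{j_1,\dots,j_r}g_{ij_1\dots j_r}\,\xi_{j_1}\cdots\xi_{j_r},$$
with independent standard Gaussian coefficients. For unit vectors $\xi,\xi'$ with $\langle\xi,\xi'\rangle=\kappa$, the pairs $(G_i(\xi),G_i(\xi'))$ are independent pairs of standard Gaussians with correlation $\kappa^r$.

**Lemma 9.**

1. *On an event $\mathcal E$ of probability at least $1-\varepsilon^2$, the norms of $G$, $\nabla G$ and $\nabla^2G$ (as operators) are at most $Cr^3\sqrt k/\varepsilon$ on the unit ball.*
2. *Let $\kappa\in[-1,1]$ be a random variable with $\mathbb E e^{k\kappa^2/K^2}\le2$, where $K\ge1$. If $0<\delta<1$ and $r\ge C\delta^{-2}\log(K/\varepsilon)$, then*
$$\mathbb E\big[((1-\kappa^r)^{-m}-1)\,1_{\{\kappa^2\le1-\delta^2\}}\big]\le\varepsilon^2/k .$$

*Proof.* The norm of the $(r+1)$-linear form $g$ is at most twice its maximum over nets of mesh $1/(2r+2)$ in the unit spheres. These nets involve at most $(Cr)^{2k(r+1)}$ standard Gaussian variables. By a union bound, the norm is at most $Cr\sqrt k/\varepsilon$ with the required probability. This gives item 1.

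For item 2, put $Z=k\kappa^2/K^2$. When $\kappa^2\le1-\delta^2$, the choice of $r$ gives $\kappa^r\le\varepsilon^2\kappa^4/(64K^4)$. So $y=4k\kappa^r$ is at most $\varepsilon^2Z^2/(16k)$ and at most $Z/2$. Hence
$$(1-\kappa^r)^{-m}-1\le ye^y\le\varepsilon^2e^Z/(2k).\qquad∎$$

We call a pair *far* if $\kappa^2\le1-\delta^2$, and *near* otherwise.

### A.4 Proof of Proposition 4

To use Lemma 9, we need Lipschitz features under which two independent samples of $\mu$ are nearly orthogonal.

**Lemma 10 (Sub-Gaussian features).** *For every law $\mu$ on $[0,1]^n$, there is a smooth map $\varphi:\mathbb R^n\to\mathbb R^n$ with $\|\nabla\varphi\|\le1$ and $\|\nabla^2\varphi\|\le1$ such that:*

1. *$\int e^{\langle\theta,\varphi\rangle}d\mu\le e^{|\theta|^2/2}$ for all $\theta$, and $|\varphi|\le\sqrt n$ on the cube;*
2. *$\operatorname{vol}\{x:|x|\le2\sqrt n,\ \varphi(x)\in E\}\le e^{8n}\operatorname{vol}E$ for every Borel set $E$.*

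*Proof.* Let $X\sim\mu$, and let $Z$ be an independent standard Gaussian vector. The density $e^{-V}$ of $X+Z$ satisfies $\nabla^2V(y)=I-\operatorname{Cov}(X\mid X+Z=y)\preceq I$. By Caffarelli's theorem, the Brenier map $T$ from this law to the standard Gaussian is 1-Lipschitz. Put
$$\varphi(x)=\mathbb E\,T(x+Z).$$
The derivative bounds follow, the second from $\partial_v\nabla\varphi(x)=\mathbb E[\nabla T(x+Z)\langle Z,v\rangle]$.

Jensen's inequality gives the exponential bound in item 1. Moreover $\mathbb E\varphi(X)=0$, so $|\varphi(x)|\le\mathbb E|x-X|\le\sqrt n$ on the cube.

The change of variables formula gives, almost everywhere,
$$\det\nabla T(y)\ge(2\pi)^{n/2}e^{-V(y)}\ge e^{-(|y|+\sqrt n)^2/2}.$$
Hence $\nabla\varphi$ is positive definite everywhere, and $\varphi$ is injective. For $|x|\le2\sqrt n$, concavity of $\log\det$ gives
$$\log\det\nabla\varphi(x)\ge-\tfrac12\mathbb E(3\sqrt n+|Z|)^2\ge-8n.$$
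This proves item 2. ∎

**The random block.** Let $w\le B_0^n$ be the density of $\mu$, with $B_0=\varepsilon^{-C}$ fixed. By Lemma 10(2), for a suitable $a=1/B$ the set
$$W=\{x\in[0,1]^n:|\varphi(x)|\ge a\sqrt n\}$$
has $\mu(W)\ge1-\varepsilon^2$.

Put $\bar\varphi=(\varphi,1)\in\mathbb R^{n+1}$ and
$$\xi=\chi\Big(\frac{|\bar\varphi|}{a\sqrt n}\Big)\frac{\bar\varphi}{|\bar\varphi|},$$
where $\chi$ is a fixed smooth cutoff equal to 0 on $[0,\frac12]$ and to 1 on $[1,\infty)$. Then $|\xi|\le1$, with equality on $W$. Also $\|\nabla\xi\|\le B/\sqrt n$ and $\|\nabla^2\xi\|\le B$.

For independent $x,x'\sim\mu$, let $\kappa=\langle\xi(x),\xi(x')\rangle$. Then
$$|\kappa|\le\frac{4\,(1+|\langle\varphi(x),\varphi(x')\rangle|)}{a^2n}.$$
Conditioning on $x'$ and using Lemma 10(1) gives $\mathbb Ee^{n\kappa^2/K^2}\le2$ for some $K\le B$.

Set $\delta=\varepsilon^2/(CB_0)$. Choose $r\le B$ as in Lemma 9, with $k=m=n$ and $\ell=n+1$. Let $\Theta=\Phi\circ G\circ\xi$, with $\Phi$ applied coordinatewise. On $\mathcal E$ we have $\operatorname{Lip}\Theta\le B$ and $\|\nabla^2\Theta\|\le B\sqrt n$.

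Choose an integer $N\le B$ that exceeds both $1/\delta$ and twice this bound on $\operatorname{Lip}\Theta$. On $\mathcal E$, the map
$$H(x)=Nx+\Theta(x)$$
is a diffeomorphism whose Jacobian has singular values in $[N/2,2N]$. We show that $H(x)$ modulo $\mathbb Z^n$ can be made nearly uniform.

**Far pairs.** Fix a far pair $x,x'\in W$. By Mehler's formula, $(\Theta_i(x),\Theta_i(x'))$ has density $\sum_{j\ge0}\kappa^{rj}e_j(v)e_j(v')$, where the $e_j$ are orthonormal in $L^2[0,1]$. By Cauchy–Schwarz, the difference modulo 1 has density at most $(1-\kappa^r)^{-1}$. So, over the choice of $G$, the vector $H(x)-H(x')$ modulo $\mathbb Z^n$ has density at most $(1-\kappa^r)^{-n}$.

**Near pairs.** Work on $\mathcal E$ and fix $x'\in W$. Let $E$ be the set of $x\in W$ near $x'$, and let $E^+$ be its $(2\sqrt n/N)$-neighborhood.

For $y\in E^+$, the vector $\bar\varphi(y)$ lies within $4\delta\sqrt n$ of the line spanned by $\bar\varphi(x')$. This cylinder meets the hyperplane $\mathbb R^n\times\{1\}$ in an ellipsoid of volume at most $(C\delta)^n|\bar\varphi(x')|$. Lemma 10 therefore gives $\operatorname{vol}E^+\le(C\delta)^n$.

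Consider the points $x\in E$ with a given value of $H(x)$ modulo $\mathbb Z^n$. The sets $H^{-1}(H(x)+[0,1)^n)$ are disjoint, lie in $E^+$, and have volume at least $(2N)^{-n}$. So there are at most $(CN\delta)^n$ such points. The image of $\mu|_E$ on the torus thus has density at most
$$(CN\delta)^n\,B_0^n\,(2/N)^n\le\varepsilon^2 .$$

**Second moment.** On $\mathcal E$, let $\varrho$ be the density of the image of $\mu|_W$ on the torus. The squared $L^2$ norm of a mollification of $\varrho$ equals
$$\iint_{W\times W}\mathsf k\big(H(x)-H(x')\big)\,d\mu(x)\,d\mu(x')$$
for some probability density $\mathsf k$ on the torus. By Lemma 9(2), far pairs contribute at most $1+\varepsilon^2$ in expectation. On $\mathcal E$, near pairs contribute at most $\varepsilon^2$. Fatou's lemma gives $\mathbb E[1_{\mathcal E}\int\varrho^2]\le1+2\varepsilon^2$.

Fix $G$ in $\mathcal E$ with $\int\varrho^2\le1+C\varepsilon^2$. Since $\int\varrho\ge1-\varepsilon^2$, we get $\int(\varrho-1)^2\le C\varepsilon^2$. It follows that $\zeta(2H)_\#\mu\approx\mathcal U_n$.

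**Stacking.** The diffeomorphism $H/(N+1)$ sends the cube into itself. Multiply $w$ by a $B^n$-Lipschitz cutoff that vanishes outside the cube and removes mass at most $\varepsilon$. By the bounds on $\nabla H$ and $\nabla^2H$, the image of this truncated density is at most $B^n$ and is $B^n$-Lipschitz.

Apply the regular case of Lemma 7 to the image of $\mu\otimes\mathcal U_1$, with folding factor $2(N+1)$ and $\alpha=\varepsilon$. Composing with $(x,s)\mapsto(H(x)/(N+1),s)$ gives the required flow. ∎

### A.5 Proof of Proposition 5

Let $\nu$ be the convolution of $\mathcal U_1$ with the one-dimensional standard Gaussian.

**Lemma 11 (One block gives Gaussian noise to the next).** *Let $0\le m\le2k$, let $N\ge B$ be even, and let $\eta>0$. There are a $B$-Lipschitz map $\Xi:\mathbb R^k\to\mathbb R^m$ and a flow $(g,\psi)$ in the variables $(a,b,s)\in\mathbb R^k\times\mathbb R^m\times\mathbb R$ such that:*

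1. *$g-(\zeta(Na),\,b+\Xi(a))$ is $\eta$-Lipschitz;*
2. *$|\Delta\psi|\le B^k(N|\Delta a|+|\Delta b|)+(B/N)^k|\Delta s|$;*
3. *the image of $\mathcal U_{k+m+1}$ is within $C\varepsilon/\sqrt k$ of $\mathcal U_k\otimes\nu^{\otimes m}\otimes\mathcal U_1$ in TV.*

*Proof.* Put $\alpha=\varepsilon/\sqrt k$. For $m=0$, apply the regular case of Lemma 7 with $w=1$. For $m\ge1$, let
$$\xi(a)=k^{-1/2}(\cos2\pi a_i,\sin2\pi a_i)_{i\le k},\qquad \Xi=G\circ\xi .$$

**Overlaps.** Fix $u\in(0,1)^k$. Let $a,a'$ be independent and uniform among the $N^k$ solutions of $\zeta(Na)=u$ in the cube. Their overlap is $\kappa=k^{-1}\sum_i\cos2\pi(a_i-a_i')$.

The differences $a_i-a_i'$ are independent. Modulo 1, each is a mixture of uniform laws on $N/2$ equally spaced points. The cosines therefore have mean zero, and Hoeffding's inequality gives $\mathbb Ee^{k\kappa^2/C}\le2$.

If $N\ge1/\delta$, comparing the sum over equally spaced points with an integral gives
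$$\mathbb E\exp\big(-(1\pm\cos2\pi(a_i-a_i'))/\delta^2\big)\le C\delta .$$
By Markov's inequality, the pair is near with probability at most $(C\delta)^k$.

Let $D_0\subset\mathbb R^m$ be the centered ball of radius $C\sqrt k/\varepsilon$. It has $\nu^{\otimes m}$-measure at least $1-\alpha$ and volume at most $B^k$. Choose $\delta=1/B$ with $(C\delta)^k\operatorname{vol}D_0\le\alpha^2$, and then $r\le B$ as in Lemma 9.

**Second moment.** For $z\in\mathbb R^m$, let $I_z(y)$ be the indicator of $z-y\in[0,1]^m$. Given $u$ and $G$, the density of $b+\Xi(a)$ is $\varrho(z)=\mathbb E_aI_z(\Xi(a))$. Its mean over $G$ is the density $\nu_m(z)$ of $\nu^{\otimes m}$.

Let $c_j(z)$, for $j\in\mathbb N^m$, be the coefficients of $I_z$ in the orthonormal Hermite basis $(h_j)$. With $Z$ standard Gaussian, Cauchy–Schwarz gives $c_j(z)^2\le\nu_m(z)\,\mathbb E[I_z(Z)h_j(Z)^2]$. Since $\int I_z\,dz=1$, it follows that $\int c_j^2/\nu_m\le1$.

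For a far pair, Mehler's formula now gives
$$\int_{D_0}\frac{\operatorname{Cov}_G\big(I_z(\Xi(a)),I_z(\Xi(a'))\big)}{\nu_m(z)}\,dz\le\sum_{j\ne0}\kappa^{r|j|}=(1-\kappa^r)^{-m}-1 .$$
For a near pair, the same integral is at most $\operatorname{vol}D_0$. Averaging over $a,a'$ and using Lemma 9(2),
$$\mathbb E_G\int_{D_0}\frac{(\varrho-\nu_m)^2}{\nu_m}\le2\alpha^2,\qquad\text{hence}\qquad \mathbb E_G\int(\nu_m-\varrho)_+\le3\alpha .$$

Integrate over $u$, and use Markov's inequality to fix $G$ in $\mathcal E$. For uniform $(a,b)$, the law of $(\zeta(Na),b+\Xi(a))$ is then within $C\alpha$ of $\mathcal U_k\otimes\nu^{\otimes m}$. Moreover $\operatorname{Lip}\Xi\le B$ and $|\Xi|\le B\sqrt k$, with $B$ independent of $N$.

**Stacking.** The shear $(a,b)\mapsto(a,b+\Xi(a))$ sends the uniform law to the density $I_b(\Xi(a))$. This density lives on $[0,1]^k\times D$ for a ball $D$ of volume at most $B^k$. It is within $\alpha$ in $L^1$ of a $Bk^{3/2}$-Lipschitz function bounded by 1. Compose the shear with the flow given by the regular case of Lemma 7. ∎

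**Composition of the blocks.** Split $x\in\mathbb R^n$ into blocks $x^0,\dots,x^h$ of sizes $k_j=2^j$ for $j<h$, and $1\le k_h\le2^h$. For $j=h,h-1,\dots,0$, apply Lemma 11 with $a=x^j$, with $b$ the current content of block $j+1$ (empty if $j=h$), and with the current last coordinate.

Each step leaves block $j$ and the last coordinate uniform, up to its error, so the next step applies. The errors sum to $C\varepsilon\sum_jk_j^{-1/2}\le C\varepsilon$. The final law is therefore $\approx\mathcal U_1\otimes\nu^{\otimes(n-1)}\otimes\mathcal U_1$.

The following estimates hold up to terms $O(\eta)(|\Delta x|+|\Delta s|)$, which we make negligible by choosing $\eta$ last. The first $n$ outputs are $\zeta(Nx^0)$ and the vectors $\zeta(Nx^{j+1})+\Xi_j(x^j)$. Together they vary by at most $(N+B)|\Delta x|$.

Let $s_j$ be the last coordinate after step $j$, with $s_{h+1}=s$. Then
$$|\Delta s_j|\le2NB^{k_j}|\Delta x|+(B/N)^{k_j}|\Delta s_{j+1}| .$$
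Since $\sum_{i<j}k_i=2^j-1$, for $N\ge2B^2$ we obtain
$$|\Delta s_0|\le2NB\sum_{j\ge0}(B^2/N)^{2^j-1}|\Delta x|+(B/N)^n|\Delta s|\le4NB|\Delta x|+(B/N)^n|\Delta s| .$$

It remains to treat each coordinate separately. We have $\frac34\le-(\log\nu)''\le1$. By Caffarelli's theorem, the monotone map from $\nu$ to the Gaussian is 1-Lipschitz and has a Lipschitz inverse. On the two uniform coordinates, use $\Phi^{-1}$ on $[\varepsilon,1-\varepsilon]$, extended by its tangent lines. This costs a Lipschitz factor $C/\varepsilon$ and a TV error at most $4\varepsilon$. ∎

### A.6 Proof of Theorem 2

By scaling, assume $\Lambda=1$. It suffices to prove the claim for small $\varepsilon$ with $C\varepsilon$ in place of $\varepsilon$.

The ball of radius $R'=R+\sqrt d$ has volume at least 1. So there is a probability density $p$ with
$$\min(p^*,1)\,1_{\{|x|\le R\}}\le p\le1_{\{|x|\le R'\}} .$$
Its law $P$ satisfies $\mathcal D_{\rm TV}(P^*,P)\le\mathrm{Ex}(1)+P^*(|x|>R)$. Also $[\log(e+R')]^{4/d}\le C[\log(e+R)]^{4/d}$.

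If $d=1$, let $F_0$ be the distribution function of $P$. For small $\eta$, the 1-Lipschitz flow $(1-\eta)F_0(x)+\eta x$ sends $P$ to within $\varepsilon$ of $\mathcal U_1$. Finish with the truncated $\Phi^{-1}$ of Appendix A.5.

If $d\ge2$, compose the flows of Propositions 3 and 4, with $\eta$ small. The composition sends $P$ to a law $\approx\mathcal U_d$. Its first $n$ coordinates are $B$-Lipschitz, and its last is $B^d\log^2(e+R')$-Lipschitz. Composing with Proposition 5 gives $F_\#P\approx Q$ and
$$\operatorname{Lip}F\le BN+(B/N)^nB^d\log^2(e+R') .$$
Since $d\le2n$, an even $N$ of order $B[\log(e+R')]^{2/n}$ makes the second term at most 1. Finally, $2/n\le4/d$. ∎

### A.7 Proof of Corollary 6

For the upper bounds, apply Theorem 2 with $\varepsilon/3$ in place of $\varepsilon$ and the following parameters.

1. Take $\Lambda=v^{-1/d}$ and $R=\sqrt d$.
2. Take $\Lambda=(\det\Sigma)^{-1/2d}$ and $R^2=3d\,\lambda_{\max}(\Sigma)/\varepsilon$.
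3. Center the target. Take $\Lambda=C$, by the slicing theorem, and $R^2=3d/\varepsilon$.

In each case $\mathrm{Ex}(\Lambda)=0$ and $P^*(|x|>R)\le\varepsilon/3$. The logarithmic factor is at most $C[\log(e/v)]^{4/d}$ in the first case, and at most $B$ in the other two.

For the lower bounds, Theorem 1 shows that a flow with error at most $1/2$ satisfies $(L_1/\sqrt{2\pi})^d\operatorname{vol}E\ge1/4$ whenever $P^*(E)\ge3/4$. In item 1, take for $E$ the given set. In item 2, take $E=\{x:x^\top\Sigma^{-1}x\le4d\}$, whose volume is at most $C^d\sqrt{\det\Sigma}$. ∎
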